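# Sharp Convergence Rates of Inexact Bregman Methods for Random Optimal Transport, and the Scaling Exponent 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact Bregman methods for optimal transport (OT) reduce the objective gap at rate $O(\eta/K)$ in $K$ steps with proximal parameter $\eta$. This guarantee gives no rate for the transport plan. We determine the true rates for both quantities on $n\times n$ problems with independent random costs and random marginals. For $T=n\eta/K$ between $n^{-1/3}$ and a small constant, the $\ell_1$ error of the plan is of order $T^{4/5}$ and the objective gap is of order $T^2/n$. We also prove that moving a distance $\delta$ from the optimal plan costs order $\delta^{5/2}/n$. In the classification of Aldous and Percus, this places OT strictly between the exponent $2$ of spanning trees and the exponent $3$ that they predicted for matchings. All bounds are two-sided and have no logarithmic factors. They hold for all nonincreasing log-concave laws of costs and weights, including the standard uniform benchmark. The proof rests on an exact decomposition of the optimal basis into small pieces that are glued uniformly at random.

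## 1 Introduction

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. Many applications need the transport plan as well as its cost. For probability vectors $\boldsymbol a,\boldsymbol b\in\mathbb R^n_{++}$, the plan $X^\star$ solves

$$\min_{X\in\Omega}\langle C,X\rangle,\qquad \Omega=\{X\ge0: X\mathbf 1=\boldsymbol a,\ X^\top\mathbf 1=\boldsymbol b\}.\tag{1}$$

Entropic OT [7] replaces the objective by

$$F_\tau(X)=\langle C,X\rangle+\tau\phi(X),\qquad \phi(X)=\sum_{ij}X_{ij}\log X_{ij}.\tag{2}$$

Bregman proximal methods [16, 17] solve (1) through a sequence of entropic subproblems. The Inexact Bregman Sparse Newton method (IBSN) of Pan, Li, Dai and Yan [13] treats these subproblems with a sparse Newton solver. Its analysis gives an objective gap of $O(\eta/K)$ and convergence of the plans without a rate.

The experiments in [13] suggest a different law. With uniformly distributed costs and weights and $\eta=10^{-4}$, about 170 Newton steps give gaps $3.19\cdot10^{-10}$, $1.70\cdot10^{-9}$ and $3.63\cdot10^{-9}$ for $n=1000$, $5000$ and $10000$. These are far below $\eta/K$ and roughly proportional to $n$. The known exponential error bounds [6, 15] do not explain this, since they become effective only when $\eta/K$ is below the cost difference between the two best vertices of $\Omega$.

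The actual rate depends on how far a plan can move at a given small cost. Following Aldous and Percus [3], we measure this by

$$\varepsilon_n(\delta)=\min\{\,n\langle C,X-X^\star\rangle: X\in\Omega,\ \|X-X^\star\|_1\ge\delta\,\}.$$

In this paper, we determine the order of $\varepsilon_n(\delta)$ and of the errors of the Bregman iterates.

**Contribution.** For independent costs and weights with nonincreasing log-concave densities, we prove the following.

- The $K$-th rounded iterate has plan error of order $(n\eta/K)^{4/5}$ and objective gap of order $n\eta^2/K^2$ (Theorem 5.3). The lower bounds also hold when the subproblems are solved exactly.
- Near-optimal plans satisfy $\varepsilon_n(\delta)\asymp\delta^{5/2}$ (Theorem 5.4).
- The optimal basis is a uniformly random gluing of small pieces (Theorems 4.3 and 4.4). This is why the exponents do not depend on the input laws.

All proofs are in Appendix B.

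**Notation.** We write

$$\mathrm{Gap}(X)=\langle C,X-X^\star\rangle,\quad \mathrm{Err}(X)=\|X-X^\star\|_1,\quad \mathrm{Ent}(X)=\phi(X^\star)-\phi(X),$$

where $\|\cdot\|_1$ is the entrywise norm. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide constants that depend only on the input laws and, where one is specified, on a failure probability $\gamma$. The letter $c$ denotes a small positive constant of this kind, which may change between occurrences. The size $n$ is always sufficiently large.

## 2 Related Work

**Entropic bias.** Cominetti and San Martín [6] and Weed [15] prove exponential convergence as $\tau\to0$ for a fixed linear program. Altschuler, Niles-Weed and Stromme [5] obtain a quadratic objective gap for semi-discrete OT. We consider fully discrete problems whose size grows as $\tau$ decreases.

**Near-optimal solutions.** Aldous [1] proved that near-optimal random assignments are close to the optimum. Aldous and Percus [3] proposed classifying optimization problems by the exponent of $\varepsilon_n(\delta)$, and predicted the exponent $3$ for matchings and tours. Aldous, Bordenave and Lelarge [2] proved the exponent $2$ for spanning trees. We know of no earlier proof or prediction of the exponents $5/2$ and $4/5$ for OT.

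**Random linear programs.** Conditioning on the optimal basis is a technique of Karp and of Dyer, Frieze and McDiarmid [8]. Mordant [10] uses a change of variables to dual potentials in proving a central limit theorem for random assignment. Our bound on the potentials adapts Talagrand's expansion argument [14].

**Random trees.** The thinning in Section 4.2 is modeled on Nummelin's splitting [12]. We analyze the resulting tree with the Foata–Fuchs bijection, as presented in [4].

## 3 Background

Let $f$ and $g$ be nonincreasing log-concave probability densities on $[0,\infty)$. We choose the unit of cost so that $g(0)=1$. The costs $C_{ij}$ have density $g$, the weights $\alpha_i,\beta_j$ have density $f$, and all are independent. The marginals are $a_i=\alpha_i/\sum_k\alpha_k$ and $b_j=\beta_j/\sum_k\beta_k$. Uniform $f$ and $g$ give the Uniform benchmark of [13]. Exponential $f$ gives marginals that are uniform on the simplex.

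IBSN starts from $X^0=\boldsymbol a\boldsymbol b^\top$. It obtains $X^{k+1}$ by scaling the rows and columns of $(X^k_{ij}e^{-C_{ij}/\eta})$ by positive factors. The inner loop stops when a rounding $\widetilde X^{k+1}\in\Omega$ satisfies $D_\phi(\widetilde X^{k+1},X^{k+1})\le\mu_k$, where

$$D_\phi(X,Y)=\sum_{ij}\big(X_{ij}\log(X_{ij}/Y_{ij})-X_{ij}+Y_{ij}\big).$$

We use only the following standard consequence, so our results apply to any inner solver of this form.

**Lemma 3.1.** *For $\tau=\eta/K$, we have $F_\tau(\widetilde X^K)\le\min_\Omega F_\tau+\tau\mu_{K-1}$.*

## 4 Methodology

This section describes the optimal basis. Section 4.1 gives its law, and Section 4.2 decomposes it.

### 4.1 The law of the optimal basis

Rows and columns are the $2n$ vertices of a complete bipartite graph. Put $M=\sum_i\alpha_i$ and $\rho=M/\sum_j\beta_j$. Give row $i$ the *mass* $m_i=\alpha_i$ and column $j$ the mass $m_j=\rho\beta_j$.

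Almost surely, the flow $x=MX^\star$ is unique and its support is a spanning tree $B$. There are *potentials* $u_i,w_j$, unique up to a common shift, such that

$$r_{ij}:=n(C_{ij}-u_i+w_j)\ge0,\qquad\text{with equality on }B.$$

Let $f_v=f$ for rows and $f_v=f(\cdot/\rho)$ for columns. Let $\bar G(t)=\mathbb P(C_{11}>t)$, and let $h=g/\bar G$ be the hazard rate, which vanishes at negative arguments. Log-concave laws have nondecreasing hazard rates, so $h\ge1$ on the support of $g$.

For a fixed tree, the maps from flows to masses and from potentials to tree costs are unimodular. Hence $(\rho,B,x,u,w)$, with potentials taken modulo shifts, has density proportional to

$$M\rho^{-n-1}\prod_vf_v(m_v)\prod_{ij\in B}h(u_i-w_j)\prod_{i,j}\bar G(u_i-w_j),\qquad m_v=\sum_{e\ni v}x_e.\tag{3}$$

Here $M\rho^{-n-1}$ is the Jacobian of the normalization. Given these variables, the other costs are independent, each conditioned on $r_{ij}\ge0$.

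It is convenient to modify this law slightly. Fix constants $\varepsilon_0,\kappa,A_0>0$, and let $N_{\rm out}$ count the potentials outside $[-A_0/n,A_0/n]$. Set $\psi=e^{-(N_{\rm out}-\varepsilon_0n)_+}$ if $\rho\in[1/2,2]$, $N_{\rm out}\le2\varepsilon_0n$ and all potentials lie in $[-n^{-1/2},n^{-1/2}]$. Otherwise set $\psi=0$.

Define the probability law $\mathbb Q$ by replacing the factor $M$ in (3) with $\psi$ and letting $(u,w)$ range over $\mathbb R^{2n}$. The other costs keep their conditional law. Thus, under $\mathbb Q$:

- the $r_{ij}$ with $ij\notin B$ are conditionally independent, with densities at most $2/n$;
- if $u_i\ge w_j$, then $r_{ij}$ is stochastically dominated by an exponential variable of mean $n$.

Call $v$ *moderate* if its potential lies in $[-A_0/n,A_0/n]$ and $f_v(m_v+\kappa)\ge\kappa$. With degrees taken in $B$, put $\zeta_i=1+\deg i+n(u_i)_+$ for rows and $\zeta_j=1+\deg j+n(-w_j)_+$ for columns.

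**Lemma 4.1.** *The constants can be chosen so that $f(4\kappa)\ge\kappa$ and $\mathbb P(E)\lesssim\mathbb Q(E)+o(1)$ for all events $E$ concerning the instance. Moreover, with $\mathbb Q$-probability at least $1-e^{-n^c}$, the configuration is regular in the following sense.*

1. *$M\asymp n$, $N_{\rm out}\le\frac32\varepsilon_0n$, all masses are $O(n^{1/24})$, and all potentials are $O(n^{-9/10})$.*
2. *$\sum_v\zeta_v^8\lesssim n$.*
3. *Every set of at least $n/5$ vertices with at most two boundary edges in $B$ contains $\varepsilon_0n$ moderate rows and $\varepsilon_0n$ moderate columns.*

Call a row *central* if $u_i\ge0$, and a column central if $w_j\le0$. Root $B$ at any fixed vertex, and let $B_v$ be the subtree of $v$. The *data* of a nonroot vertex are its parent, the flow to its parent and its potential. Let $\mathcal F_v$ contain all the variables in (3) except the data of $v$.

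**Lemma 4.2.** *Condition on a value of $\mathcal F_v$ that has a regular completion and satisfies $|B_v|\le9n/5$. Compute masses and degrees without the parent edge of $v$. Under $\mathbb Q$:*

1. *each vertex $y$ is the parent of $v$ with probability $O(\zeta_y/n)$;*
2. *if $Y$ consists of at least $\varepsilon_0n/2$ moderate vertices outside $B_v$, on the side opposite to $v$, then with probability at least $c$ the vertex $v$ is central and its parent lies in $Y$.*

*This remains true if the density of $\mathbb Q$ is multiplied by a function that changes by a bounded factor when the data of one vertex change.*

### 4.2 Decomposing the optimal basis

A *triple* is a row–column–row path $i,j,i'$ in $B$ whose three vertices are central and have degree two. Select each column independently with probability $1/2$. A triple is *eligible* if:

- $j$ is selected;
- the other neighbors of $i$ and $i'$ are not selected;
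- the four edges at $i$ and $i'$ have flow at most $\kappa$.

Independently for each eligible triple, declare $j$ a *joint* with probability

$$\frac{\kappa^3}{f_i(m_i)f_j(m_j)f_{i'}(m_{i'})\,h(u_i-w_j)\,h(u_{i'}-w_j)}\in[c,1].\tag{4}$$

Deleting the joints splits $B$ into *pieces*. The rows adjacent to joints are *ports*, and the deleted edges are *stubs*. Each port has exactly one stub. A *leaf piece* is a piece with one port. Let $\mathcal G$ record $\rho$, the potentials, the selected columns, the joints, and the pieces with their ports and internal flows.

**Theorem 4.3.** *Under $\mathbb Q$, given $\mathcal G$, the pairing of ports by joints is uniform among the pairings that produce a tree. The stub flows are independent, uniform on $[0,\kappa]$, and independent of the pairing.*

The next theorem shows that the pieces are small and that the tree they form branches often. For a path $\pi$ and a scale $L\ge1$, put

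$$\Lambda(\pi)=\sum_{e\in\pi}(1+|\log x_e|),\qquad \ell(\pi)=\sum_{e\in\pi}\big(x_e^{-3/4}+L\,\mathbf 1_{\{x_e\le1/L\}}\big).$$

**Theorem 4.4.** *There is $p_0\in(0,1/6]$ with the following property. For each $\gamma>0$ and $L\ge1$, with $\mathbb Q$-probability at least $1-\gamma$, there are at least $cn$ leaf pieces and*

$$\sum_{\pi\text{ inside a piece}}\big(e^{p_0\Lambda(\pi)}+\ell(\pi)\big)\lesssim n.\tag{5}$$

## 5 Theoretical Analysis

We first bound the effect of feasible perturbations of $X^\star$, and then derive the rates.

### 5.1 Perturbations of the optimal plan

A heuristic indicates what to expect. A tree path of length $L$ can carry an extra flow of about $1/L$ before one of its edges empties. It lies in a region of about $L^2$ vertices, and the cheapest nontree edge leaving that region has $r_e\approx L^{-2}$. Linking the $n/L^2$ regions into cycles gives $\mathrm{Err}\approx L^{-2}$ and $n\,\mathrm{Gap}\approx L^{-5}$. The alternating sum of $\log x_e$ along each path has size $\sqrt L$, so $\mathrm{Ent}\approx L^{-5/2}$.

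The next two lemmas prove that these values cannot be improved and that the entropy gain is attained. In both, $\gamma>0$ is arbitrary and $1/c\le L\le n^{1/6}$.

**Lemma 5.1.** *Let $0\le s\le L^{-1/3}$. With probability at least $1-\gamma$, every $X\in\Omega$ satisfies*

$$s\,\mathrm{Ent}(X)+\Big(\frac cL-\frac{s^2}c\Big)\mathrm{Err}(X)\ \lesssim\ L^2n\,\mathrm{Gap}(X)+L^{-3}.\tag{6}$$

**Lemma 5.2.** *With probability at least $1-\gamma$, some $X\in\Omega$ satisfies $\mathrm{Ent}(X)\gtrsim L^{-5/2}$ and $n\,\mathrm{Gap}(X)\lesssim L^{-5}$.*

### 5.2 Convergence rates and the scaling exponent

**Theorem 5.3.** *For every $\gamma>0$ there is $c>0$ with the following property. Let $n^{-1/3}\le T\le c$ and $\tau=T/n$. With probability at least $1-\gamma$, every $X\in\Omega$ with $F_\tau(X)\le\min_\Omega F_\tau+c\tau T$ satisfies*

$$\mathrm{Err}(X)\asymp T^{4/5},\qquad \mathrm{Gap}(X)\asymp T^2/n.$$

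*In particular, if $T=n\eta/K$ lies in this range and $\mu_{K-1}\le cT$, then with the same probability*

$$\|\widetilde X^K-X^\star\|_1\asymp\Big(\frac{n\eta}K\Big)^{4/5},\qquad \langle C,\widetilde X^K-X^\star\rangle\asymp\frac{n\eta^2}{K^2}.$$

For fixed $\eta$ and large $n$, the schedule $\mu_k=O(k^{-2})$ analyzed in [13] meets the tolerance condition. Thus plan accuracy $\delta$ is reached at $K\asymp n\eta\,\delta^{-5/4}$, and more accurate inner solves do not change this order.

**Theorem 5.4.** *For every $\gamma>0$ there is $c>0$ such that, for $n^{-1/4}\le\delta\le c$, with probability at least $1-\gamma$,*

$$\varepsilon_n(\delta)\asymp\delta^{5/2}.$$

Together, the theorems show that the Bregman iterates are, up to constants, as far from $X^\star$ as their objective gap allows.

## 6 Conclusion

On random OT problems, inexact Bregman methods converge at rate $K^{-2}$ in the objective and $K^{-4/5}$ in the plan, and near-optimal plans have scaling exponent $5/2$. The exponents come from three features of the optimal basis: its volume grows quadratically, its flows have positive density at zero, and its paths are symmetric under reversal. The gluing theorem supplies all three for every input law in our class. Appendix A describes the scope of the results.

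## A Limitations

We determine orders of magnitude and do not prove that limiting constants exist. The lower endpoints of the ranges for $T$ and $\delta$ are not optimized. The results concern square problems with independent costs, so they do not cover geometric costs. They count outer iterations and do not bound the work of the inner solver.

## B Proofs of Theoretical Results

### B.1 Proof of Lemma 3.1

By induction, $X^K_{ij}=p_iq_je^{-C_{ij}/\tau}$ for some positive $p_i,q_j$. Hence $\tau D_\phi(X,X^K)-F_\tau(X)$ is constant on $\Omega$. The claim follows from $D_\phi\ge0$ and the stopping criterion. ∎

### B.2 Proof of Lemma 4.1

We first work under $\mathbb P$, discarding events of probability at most $e^{-n^c}$.

**Masses.** The density $f$ has an exponential tail. Truncation and Hoeffding's inequality give $\rho\in[1/2,2]$, $M\asymp n$ and $\sum_vm_v^{24}\lesssim n$. They also show that half of the vertices on each side are *heavy*, meaning of mass at least $c$. Likewise, for fixed $\varepsilon>0$, any $\varepsilon n$ masses have sum at least $c(\varepsilon)n$. By Hölder's inequality,

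$$\text{any }q\text{ masses have sum }O\big(q(n/q)^{1/24}\big).\tag{7}$$

In a set with at most two boundary edges, the row and column masses differ by $O(n^{1/24})$. We can therefore choose $\varepsilon_0$ so that each set in item 3 contains $4\varepsilon_0n$ rows and $4\varepsilon_0n$ columns. Next choose $\kappa<1$ so small that $f(4\kappa)\ge\kappa$ and $\mathbb P(f(\alpha_1+2\kappa)<\kappa)\le\varepsilon_0/4$. Then at most $\varepsilon_0n$ vertices have $f_v(m_v+\kappa)<\kappa$.

**Potentials.** Put $D_q=A(n/q)^{1/10}$ with $A$ large. We claim that any $q$ rows have entries below $D_q/n$ in at least $k=q(n/q)^{1/12}/4$ heavy columns. There are $\exp(O(q(n/q)^{1/10}))$ choices of the rows and of a set of fewer than $k$ columns. For each choice, the entries in the other heavy columns all exceed $D_q/n$ with probability at most $e^{-qD_q/4}$. A union bound proves the claim.

Let $u_{(q)}$ be the $q$-th largest row potential. Applying the claim to the top $q$ rows gives $k$ heavy columns with $w_j>u_{(q)}-D_q/n$. These columns receive all their mass from rows with $u_i\ge w_j$. By (7), at least $2q$ such rows are needed when $q\le\varepsilon_1n$ and $\varepsilon_1$ is small. Thus $u_{(q)}-u_{(2q)}\le D_q/n$. Summing over dyadic $q$, with $t_+=u_{(\lfloor\varepsilon_1n\rfloor)}$, gives

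$$n(u_{(q)}-t_+)\lesssim(n/q)^{1/10}.$$

The symmetric bound holds for columns below $t_-$, the $\lfloor\varepsilon_1n\rfloor$-th smallest column potential.

By another union bound, every square submatrix of order $\lfloor\varepsilon_1n\rfloor$ has an entry below $A_0/n$ if $A_0$ is large. Hence $t_+-t_-\le A_0/n$. Rows below $t_-$ send their mass to columns below $t_-$, and columns above $t_+$ receive theirs from rows above $t_+$. By (7), for small $\varepsilon_1$ all but $\varepsilon_0n$ potentials lie in $[t_-,t_+]$. All potentials lie within $O(n^{-9/10})$ of this interval.

**Degrees.** Set aside the $q-1$ highest rows and the $q-1$ lowest columns, and consider any $q$ other vertices. As $B$ is a tree, fewer than $3q$ of their edges lead to the vertices set aside. Their other tree edges have cost $O(D_q/n)$. By a Chernoff bound and a union bound, any $q$ rows or columns contain $O(qD_q)$ entries of this size. So the $q$-th largest degree is $O((n/q)^{1/10})$.

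**Change of measure.** The $\mathbb Q$-law of the instance has $\mathbb P$-density proportional to

$$\frac nM\cdot n\int\psi(u+t\mathbf 1,w+t\mathbf 1)\,dt.$$

The second factor is always at most $2A_0$, and it is at least $A_0$ on the event above. Also $\mathbb E(n/M)^2\lesssim1$, because $\mathbb P(M\le sn)\le(ef(0)s)^n$. Therefore $\mathbb P(E)\lesssim\mathbb Q(E)+o(1)$ and $\mathbb Q(E)\lesssim\mathbb P(E)^{1/2}$.

The factor $\psi$ makes $N_{\rm out}>\frac32\varepsilon_0n$ exponentially unlikely and forces $|t_\pm|\lesssim1/n$. Items 1–3 follow, using $\sum_{q\le 2n}(n/q)^{8/10}\lesssim n$. ∎

From now until Section B.9, all probabilities and expectations refer to $\mathbb Q$. Lemma 4.1 transfers the conclusions of Lemmas 5.1 and 5.2 to $\mathbb P$.

### B.3 Proof of Lemma 4.2

Let $v$ be a row; columns are symmetric. Up to a bounded factor, the conditional density of its parent $y\notin B_v$, flow $\xi$ and potential $u\in[-n^{-1/2},n^{-1/2}]$ is proportional to

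$$f_v(m_v+\xi)\frac{f_y(m_y+\xi)}{f_y(m_y)}\,\mathbf 1_{\{u\ge w_y\}}\Psi(u),\qquad \Psi(u)=\prod_{j\text{ child}}g(u-w_j)\prod_{j\text{ not child}}\bar G(u-w_j).$$

The bounded factor accounts for $\psi$, for $h(u-w_y)\in[1,2]$ and for the optional multiplier.

Let $I=\int_0^\infty f_v(m_v+\xi)\,d\xi$. The integral over $\xi$ is at most $I$. For moderate $y$ it is at least $c\int_0^\kappa f_v(m_v+\xi)\,d\xi\gtrsim I$, since the hazard rate of $f$ is nondecreasing.

Let $u_*$ be the largest potential of a child, or $-\infty$ if there is none, and put $u_0=\max(u_*,A_0/n)$. The function $\Psi$ vanishes below $u_*$ and is nonincreasing above it. We have three bounds.

- On $[u_0,u_0+1/n]$, we have $\Psi\asymp\Psi(u_0)$, because $\log g$ and $\log\bar G$ are Lipschitz near zero.
- For $u\ge u_0$, the moderate columns outside $B_v$ give $\Psi(u)\le\Psi(u_0)e^{-\varepsilon_0n(u-u_0)}$.
- If $u_*<u_0$, then $\Psi\le1\lesssim\Psi(u_0)$, because $\sum_j(u_0-w_j)_+\lesssim\sum_j\zeta_j/n\lesssim1$.

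So the total weight of $y$ is $O(\zeta_yI\Psi(u_0)/n)$. For moderate $y$, the part with $u\ge0$ has weight $\gtrsim I\Psi(u_0)/n$. By regularity, the sum over $y$ is $\asymp I\Psi(u_0)$. Both claims follow. ∎

### B.4 Proof of Theorem 4.3

Include the selections and the thinning in the density. At each joint, (4) cancels all factors that depend on its stubs, leaving $\kappa^3$ and the constraint that both stub flows lie in $[0,\kappa]$.

Any joint and any two ports form an eligible triple. A selected column that is not a joint has no port as a neighbor, so its eligibility and thinning factor are determined by $\mathcal G$. All other factors are also determined by $\mathcal G$. The conditional density is therefore constant. Finally, every pairing admits the same number of assignments of joints to pairs. ∎

### B.5 Proof of Theorem 4.4

Fix a root, and call $v$ *light* if $|B_v|\le3n/2$. A function $\chi\ge0$ is *admissible for $v$* if it depends only on the graph $B_v$ and the potentials of the proper descendants of $v$. Such a function is $\mathcal F_v$-measurable.

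Until the end of the proof, paths have at most $k_0=\lceil\log^2n\rceil$ edges, and all functions used are at most $\exp(\log^4n)$. Irregular configurations thus contribute errors of at most $e^{-n^c}$, which we suppress.

**Lemma B.1.** *If $\chi$ is admissible for $v$ and vanishes when $|B_v|>8n/5$, then*

$$\mathbb E[\chi;\ v\text{ is central and is an only child}]\gtrsim\mathbb E\chi.$$

*Also, the expected number of childless columns is $\gtrsim n$.*

*Proof.* In $B\setminus B_v$, take the lowest vertex whose subtree contains more than half of the remaining vertices. That subtree has at least $n/5$ vertices. By regularity, its top vertex has $\varepsilon_0n/2$ moderate proper descendants of degree at most $8/\varepsilon_0$ on the side opposite to $v$.

Let $e_k$ be the expectation of $\chi$ on the following event: $v$ is central, and its parent $y$ has exactly $k$ other children, potential in $[-A_0/n,A_0/n]$ and $|B_y|\le9n/5$. Lemma 4.2(2) gives $\sum_{k\le8/\varepsilon_0}e_k\gtrsim\mathbb E\chi$.

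For $1\le k\le8/\varepsilon_0$, specify another child $v'$ of $y$ and condition on $\mathcal F_{v'}$. By Lemma 4.2, the vertex $v'$ attaches to $y$ with probability $O(1/n)$, and outside $B_y$ with probability at least $c$. The second outcome leaves $\chi$ unchanged and is counted in $e_{k-1}$. Summing over $v'$ gives $e_k\lesssim e_{k-1}$. Hence $e_0\gtrsim\mathbb E\chi$.

For the last claim, make the same choice in $B$ itself. It gives $\gtrsim n$ moderate columns $y$ of bounded degree with $|B_y|\le n$. Remove their children in the same way. ∎

Let $t(\pi)$ count the triples among the interior vertices of a path $\pi$. For $\theta\in(0,1)$ and $p>0$, define

$$W(\pi)=\theta^{t(\pi)}\,\max_{v\in\pi}\deg v\ \prod_{v\in\pi}(2\deg v)^p.$$

This weight is submultiplicative when a path is split into vertex-disjoint subpaths. The empty path has weight one.

**Lemma B.2.** *For every $\theta<1$ there is $p>0$ such that $\mathbb E\sum_\pi W(\pi)\lesssim n$.*

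*Proof.* **Step 1: one line of ancestors.** Let $v=v_0,v_1,\dots$ be successive ancestors. Suppose $\chi$ is admissible for $v$ and vanishes unless $v$ is light. We claim that

$$\mathbb E[\chi\,W(v_1\dots v_k)^2;\ v_k\text{ light}]\lesssim e^{-ck}\,\mathbb E\chi.\tag{8}$$

For $p\le1/4$, Lemma 4.2(1) and regularity give

$$\mathbb E[\chi((2\deg v_1)^{2p}-1)]\lesssim p\,\mathbb E\chi,\qquad \mathbb E[\chi(\deg v_1)^4]\lesssim\mathbb E\chi.\tag{9}$$

Let $E$ be the event that $v_0,\dots,v_4$ are central and are only children. On $E$, there is a triple among $v_1,\dots,v_4$. Five applications of Lemma B.1, summing over the ancestors, give $\mathbb E[\chi;E]\ge c\,\mathbb E\chi$.

Put $\omega=\prod_{i=1}^5(2\deg v_i)^{2p}$. Using $\omega\theta^{\mathbf 1_E}\le\omega-1+\theta^{\mathbf 1_E}$ and telescoping $\omega-1$ with (9), we get

$$\mathbb E[\chi\omega\theta^{\mathbf 1_E};\ v_5\text{ light}]\le\big(1+O(p)-c(1-\theta)\big)\mathbb E\chi.$$

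For small $p$, the factor is below one. On $\{v_5=y\}$ the integrand is admissible for $y$, so we may iterate. This proves (8) without the maximum-degree factor. Bound the square of that factor by $\sum_i(\deg v_i)^2$, and use the second bound in (9) at step $i$. The resulting factor $O(k)$ is absorbed by decreasing $c$.

**Step 2: two lines.** Let $S_v\ge1$ be the total weight of the descending paths that start at $v$. It is admissible for $v$. Writing $y$ for the parent of $v$, define

$$V_1=\sum_{v\text{ light}}S_v,\qquad V_2=\sum_{\substack{v\ne v'\text{ siblings}\\|B_v|+|B_{v'}|\le3n/2}}W(y)^2S_vS_{v'},\qquad V_3=\sum_{v\text{ light}}W(y)S_v^2.$$

For each length, $V_1$ counts at most $2n$ paths, one for each bottom vertex. Apply Cauchy–Schwarz for each length, then (8) with $\chi=W(v)^2\mathbf 1_{\{v\text{ light}\}}$, then Minkowski's inequality over lengths. This gives $\mathbb EV_1^2\lesssim n^2$.

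For $V_2$, use Lemma 4.2 to move first $v'$ and then $v$ from $y$ to parents outside $B_v\cup B_{v'}$. Each move gives a factor $O(\zeta_y/n)$ and preserves both subtrees. The degree of $y$ changes by at most two. As $W(y)^2\lesssim\zeta_y^4$,

$$\mathbb EV_2\lesssim n^{-2}\,\mathbb E\Big[V_1^2\sum_y\zeta_y^6\Big]\lesssim n.$$

For $V_3$, consider two descending paths with the same start, and let $z$ be their last common vertex. Their parts from $z$ downward have total weight at most

$$\chi_z=W(z)^2\Big(1+2\sum_vS_v+\sum_{v\ne v'}S_vS_{v'}\Big)\mathbf 1_{\{z\text{ light}\}},$$

where the sums run over children of $z$. By (9) and the preceding bounds, $\sum_z\mathbb E\chi_z\lesssim n$. Apply (8) to the common part above $z$, and (9) to the factor $W(y)$. This gives $\mathbb EV_3\lesssim n$.

**Step 3: all paths.** Orient $B$ toward a centroid, so that all proper subtrees have at most $n$ vertices. One-vertex paths contribute $O(n)$. Any other path has a top vertex and one or two arms.

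Paths with one arm are bounded by the terms of $V_3$. Paths with two arms are counted in $V_2$, unless the two subtrees have total size above $3n/2$. In that case both are branches at the centroid of size above $n/2$. There are at most three such branches, so $2S_vS_{v'}\le S_v^2+S_{v'}^2$ bounds these paths by $O(V_3)$.

Each term used here also occurs for every root outside the one or two subtrees involved, and these are at least a quarter of all roots. Averaging Step 2 over the fixed root completes the proof. ∎

**Lemma B.3.** *Condition on $(\rho,B,u,w)$, and let $e=ij\in B$.*

1. *Given all other flows, $x_e\le\kappa$ has probability at least $c$, and $x_e$ has bounded mean.*
2. *Given the flows on edges disjoint from $e$, the density of $x_e$ is $O(\deg i+\deg j)$.*

*Proof.* In the first case, the conditional density divided by $f$ is nonincreasing, by log-concavity and monotonicity. So $x_e$ is stochastically dominated by $\alpha_1$.

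In the second case, let $\varphi$ be the joint density of the $D$ flows at $i$ and $j$, with $x_e$ first. It is log-concave and coordinatewise nonincreasing, and $\varphi(\kappa,0)\gtrsim\varphi(0,0)$. Hence

$$\varphi(\lambda\kappa,(1-\lambda)z)\gtrsim\varphi(0,z)\qquad(0\le\lambda\le1).$$

The marginal density $\varphi_1$ of $x_e$ is nonincreasing and satisfies $\varphi_1(\lambda\kappa)\gtrsim(1-\lambda)^{D-1}\varphi_1(0)$. Integrating over $\lambda$ gives $\varphi_1(0)\lesssim D$. ∎

We can now prove Theorem 4.4.

*Proof.* Condition on $(\rho,B,u,w)$. A third of the triples on $\pi$ can be chosen with disjoint five-vertex neighborhoods. By Lemma B.3(1) and (4), the path has no joint with probability at most $\theta^{3t(\pi)}$, for a constant $\theta<1$. Take $p$ from Lemma B.2.

Lemma B.3 and Jensen's inequality show that, for $p_0\le1/6$, the variable $e^{3p_0(1+|\log x_{ij}|)}$ has mean at most $(O(\deg i+\deg j))^{3p_0}$ given the flows on disjoint edges. Apply Hölder's inequality to the odd edges, the even edges and the indicator of no joint. For small $p_0$,

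$$\mathbb E[e^{p_0\Lambda(\pi)};\ \pi\text{ has no joint}\mid\rho,B,u,w]\lesssim W(\pi).$$

The same bound holds for $\ell(\pi)$. Indeed, for each edge $e=ij$ of $\pi$, ignore the boundedly many triples whose four edges meet $e$. Lemma B.3(2) then bounds the conditional mean of $\ell(e)$ by $O(\deg i+\deg j)$, uniformly in $L$.

Lemma B.2 and Markov's inequality give (5) for paths with at most $k_0$ edges. Since $e^{p_0k_0}\gg n$, no piece then contains a path with $k_0$ edges. This proves (5) in full.

It remains to count leaf pieces. Let $N_0$ count the paths $v_0\dots v_4$ in which $v_0$ is a column of degree one, $v_1v_2v_3$ is a triple, and $\deg v_4=2$. These paths are vertex-disjoint. Changing the data of one vertex changes $N_0$ by $O(1)$.

For $0\le\lambda\le\lambda_0=(\log n)/n$, tilt $\mathbb Q$ by $e^{-\lambda N_0}$. Lemma 4.2 still applies, and the probability of irregularity grows by at most a factor $n$. Repeated use of Lemma B.1 shows that $N_0$ has mean at least $cn$ under every such tilt. Integrating the derivative of $\log\mathbb Ee^{-\lambda N_0}$ gives $\mathbb Ee^{-\lambda_0N_0}\le n^{-c}$. Thus $N_0\ge cn/2$ with probability $1-o(1)$.

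By Lemma B.3(1) and (4), the number of these paths in which $v_2$ is a joint dominates $\mathrm{Bin}(N_0,c)$. Each gives a leaf piece $\{v_0,v_1\}$. ∎

### B.6 Paths in a uniform gluing

In Sections B.6–B.8 we condition on a value of $\mathcal G$ satisfying Theorem 4.4. There are $J\asymp n$ pieces. Writing $d$ for the number of ports of a piece, we have $\sum(d-1)=J-2$ and $\sum d^2\lesssim n$. We now regard each stub as part of its piece. As stub flows are uniform, (5) remains true in expectation for these enlarged pieces.

The number of pairings that produce a tree is $(J-2)!\prod d$, by the formula for trees with prescribed degrees. Suppose we prescribe $k$ pairs that join distinct pieces $P_0,\dots,P_k$ in a chain. Merging the chain gives one piece with $D=\sum_id_i-2k$ ports. For $k\le k_1:=\lceil L\log^2n\rceil$, the prescribed pairs therefore occur with probability

$$\frac{(J-k-2)!}{(J-2)!}\,\frac D{\prod_id_i}\ \lesssim\ \frac D{(J-2)^k\prod_id_i}.\tag{10}$$

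Let $\nu$ give mass $1/(d(J-2))$ to each directed path between the ends of two distinct stubs of a piece. Its stub flows are sampled uniformly. This is a probability measure, and it is invariant under path reversal. Since $\sum(d-2)_+$ equals the number of leaf pieces minus two, Theorem 4.4 gives

$$\nu(d\,e^{p_0\Lambda})+\nu(d\,\ell)\lesssim1,\qquad \nu(d\ge3)\gtrsim1.\tag{11}$$

When summing (10) over paths, we drop the requirement that the pieces be distinct. The $k-1$ middle pieces then become independent samples from $\nu$, and one factor $1/(J-2)$ remains.

Fix $\lfloor n/L^2\rfloor$ leaf pieces, called *marks*. The *skeleton* consists of the joints that have a mark on both sides.

**Lemma B.4.** *The skeleton has expected size $O(n/L)$. Condition on a chain with $k\le k_1$, and fix $q$ of its $D$ free ports and $D'$ others. Consider the event that the $q$ ports lead to marks and the $D'$ ports do not. Up to an additive error $O(e^{-cn/L^4})$, its probability is*

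$$\lesssim\Big(\frac{1+D/L}D\Big)^qe^{-cD'/L}\quad(q=0,1),\qquad \lesssim\frac{1+D/L}{LD}\quad(q=2).$$

*Proof.* We recall the Foata–Fuchs bijection [4]. Order the leaves of a tree, and list the interior vertices of the path between the first two. For each later leaf, list the path to it from the tree already spanned, including the attachment vertex and excluding the leaf. This maps trees with prescribed degrees bijectively to words in which a vertex of degree $d$ occurs $d-1$ times. Each repeated letter starts a new path.

The case $D=1$ is trivial. Otherwise, apply the bijection to the tree of pieces with the chain merged, listing the marks first. Merging removes at most two marks, so $m\sim n/L^2$ remain. Order the letters by independent uniform times in $[0,1]$. The subtree spanned by the marks is encoded by the letters before the time $t_*$ of the $(m-1)$-th repeat.

The expected number of repeats by time $t$ is at most $t^2\sum d^2+D$, where the sum is over the unmerged pieces. Here $D\lesssim\sqrt{k_1n}=o(n/L^2)$. It is at least $cnt^2$, because there are $\sum\lfloor(d-1)/2\rfloor\gtrsim n$ disjoint pairs of equal letters. Changing one time changes the count by at most one. The bounded differences inequality gives $t_*\asymp1/L$, except with probability $O(e^{-cn/L^4})$. The same argument without merging gives the size of the skeleton.

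Let $Y$ be the number of ports of the merged piece that lead to marks. Then $Y-1$ is the number of its letters before $t_*$. Outside the exceptional event, it lies between two variables with laws $\mathrm{Bin}(D-1,c/L)$ and $\mathrm{Bin}(D-1,1/(cL))$.

The ports are exchangeable. For $q\le1$, the probability in question is thus at most $\mathbb E[(Y/D)^q(1-D'/D)^{Y-1}]$, and Cauchy–Schwarz gives the claim. For $q=2$, it is at most $\mathbb E[Y(Y-1)]/(D(D-1))$, which gives the last bound. ∎

### B.7 Proof of Lemma 5.1

An arc from a row to a column represents an increase of flow. A reverse arc represents a decrease, and is available only on $B$. Nontree arcs are called *jumps*.

For a directed tree path, let $G$ be the sum of $-\log x_e$ over its increasing arcs and $\log x_e$ over its decreasing arcs. Reversing the path changes the sign of $G$. Put $b=b_0/L-b_1s^2$ and $\lambda=A_1L^2$, with constants chosen below. Give a tree path $\pi$ the *score* $\sigma=sG(\pi)+b|\pi|$, where $|\pi|$ is its number of edges. Give a jump $e$ the score $b+1-\lambda r_e$.

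A *barrier* is a decreasing arc along a stub of flow at most $1/L$ whose joint lies on the skeleton.

**Step 1: crossing one piece.** Reversal invariance gives $\nu(G)=0$. By (11) and Taylor's theorem,

$$\nu(e^\sigma)\le1+b\,\nu(|\pi|)+O(s^2+b^2)\le1+O(b_0/L),$$

once $b_1$ and then $L$ are large enough. Either of two modifications multiplies this mean by at most $1-c/L$.

- Require the entering stub to have flow above $1/L$. This removes the fraction $(\kappa L)^{-1-s}\asymp1/L$.
- Insert the factor $e^{-c(d-2)/L}$. This uses $\nu(e^\sigma;d\ge3)\gtrsim1$, which follows from (11) and Cauchy–Schwarz.

**Step 2: tree paths.** Let $Z_0$ be the sum of $e^\sigma$ over directed tree paths without barriers. Let $Z_1$ be the sum over paths that start with a barrier or are followed by a specified barrier, and contain no other. Let $Z_2$ be the sum over those that do both. We first restrict to paths with $k\le k_1$ interior joints.

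Suppose $k\ge1$. At least one of three cases occurs:

- no free port in the first third of the chain leads to a mark;
- no free port in the last third leads to a mark;
- all joints in the middle third lie on the skeleton.

In the first two cases, Lemma B.4 supplies the factor $e^{-c(d-2)/L}$ for each middle piece in that third. In the last case, which always holds for $Z_2$, the entering stubs in that third have flow above $1/L$. So Step 1 gives a factor $1-c/L$ for $k/3-O(1)$ pieces. For small $b_0$, the middle pieces together contribute $O(e^{-ck/L})$.

By (5), the end pieces and the factor $1/(J-2)$ contribute $O(n)$. By (5) and (11), a factor $D\le\sum_id_i$ costs $O(k)$. A barrier at an end contributes $O(1/L)$ for its flow and forces the corresponding port to lead to a mark. Combining (10) with Lemma B.4, the expected contributions to $Z_0,Z_1,Z_2$ are at most constant multiples of

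$$nk\,e^{-ck/L},\qquad \frac nL\Big(1+\frac kL\Big)e^{-ck/L},\qquad \frac n{L^3}\Big(1+\frac kL\Big)e^{-ck/L}.$$

The additive error in Lemma B.4 is multiplied by at most $e^{O(\log^2n)}$ and is negligible. For $k=0$, (5) directly gives $O(n)$, $O(n/L)$ and $O(n/L^2)$.

The same calculation with zero scores shows that, with probability $1-o(1)$, no barrier-free path has $k_1$ interior joints. We may therefore drop the restriction on $k$. Summing over $k$ and using Markov's inequality, with probability as close to one as required,

$$Z_0\lesssim nL^2,\qquad Z_1\lesssim n,\qquad Z_2\lesssim n/L^2.\tag{12}$$

**Step 3: adding jumps.** Condition on everything except the nontree costs. The exponential of a jump's score has mean at most $y=O(1/(n\lambda))$, and distinct jumps are independent. Choose $A_1$ so that $yZ_0\le1/2$ under (12).

Every cycle of the bipartite graph contains a jump. So the sum of $e^\sigma$ over directed cycles without barriers has mean at most $\sum_{j\ge1}(yZ_0)^j\le1$.

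Split each other cycle into *stretches*, each starting with a barrier and ending just before the next. The sum of $e^\sigma$ over all possible stretches has mean at most

$$Z_2+\frac{yZ_1^2}{1-yZ_0}\lesssim\frac n{L^2}.$$

By Markov's inequality, we may assume that both sums obey these bounds up to constants.

**Step 4: arbitrary plans.** Let $X\in\Omega$ and $\Delta=M(X-X^\star)$. Decompose $\Delta$ into weighted simple cycles whose arcs agree with its signs.

Each cycle has weight at most the largest mass, which is $O(n^{1/24})$. The cycles containing a given stretch have total weight at most $1/L$, because they all decrease the flow on its barrier. Since $\sigma\le e^\sigma$, the total score satisfies

$$-s\sum_{e\in B}\Delta_e\log x_e+b\|\Delta\|_1+\sum_{e\notin B}(1-\lambda r_e)\Delta_e\lesssim\frac n{L^3}.\tag{13}$$

Concavity of the entropy and $\sum_e\Delta_e=0$ give

$$M\,\mathrm{Ent}(X)\le-\sum_{e\in B}\Delta_e\log x_e+\sum_{e\notin B}\Delta_e(1-\log\Delta_e).$$

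Use $z(1-\log z)\le tz+e^{-t}$ with $t=3\log L+r_e$. We have $3s\log L\le1$, and we may assume $\sum_{e\notin B}e^{-r_e}\lesssim n$ by Markov's inequality. Then (13) yields

$$sM\,\mathrm{Ent}(X)+b\|\Delta\|_1\le(\lambda+1)\sum_{e\notin B}r_e\Delta_e+O(n/L^3).$$

Finally, $\sum_er_e\Delta_e=Mn\,\mathrm{Gap}(X)$ and $M\asymp n$. Dividing by $M$ proves (6). ∎

### B.8 Proof of Lemma 5.2

Call the ports of leaf pieces *terminals*. Put $R=\lfloor c_1L\rfloor$, with $c_1$ chosen below. List the terminals in a depth-first order of $B$, and split the list into blocks of $R^2$, discarding any remainder. Each side of a tree edge is a cyclic interval of this order. Hence an edge separates terminals within at most two blocks.

**Step 1: most pairs in a block are good.** Let $k$ be the number of joints on the path $\pi$ between two distinct terminals in a block. Call the pair *good* if

$$k\le AR,\qquad \ell(\pi)<L/2,\qquad |G(\pi)|>c_1\sqrt R.$$

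There are $\asymp nR^2$ pairs within blocks. We bound the three ways to fail.

First, suppose a joint has $z$ terminals on its smaller side. It separates $O(R^2\min(z,R^2))$ pairs within blocks. If $\lfloor n/R^2\rfloor$ marks are chosen uniformly, it lies on the skeleton with probability $\gtrsim\min(z/R^2,1)$. Leaf pieces are exchangeable in the gluing, so Lemma B.4 applies to these marks at scale $R$. The expected sum of $k$ over pairs within blocks is thus $O(nR^3)$. In expectation, $O(nR^2/A)$ pairs have $k>AR$.

Second, by (10) and (11), the expected number of terminal pairs with exactly $k\le AR$ joints is $O(nk)$. Their expected total $\ell$-length is $O(nk^2)$. In expectation, $O(nA^3R^3/L)$ pairs have $k\le AR$ and $\ell\ge L/2$.

Third, given the pairing, $G(\pi)$ is a constant plus $k$ independent standard Laplace variables, one for each joint. Its density is $O(k^{-1/2})$. In expectation, $O(nc_1A^{3/2}R^2)$ pairs have $k\le AR$ and $|G|\le c_1\sqrt R$.

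Choose $A$ large and then $c_1$ small. With probability as close to one as required, at most $1/200$ of the pairs are bad. Keep the blocks in which at most $1/100$ are bad. These are at least half of all blocks.

In a kept block, some terminal is within $\ell$-distance less than $L/2$ of at least $0.99R^2$ terminals. Sort these by the value of $G$ on the path from that terminal. Call the lowest $\lfloor R^2/4\rfloor$ *entries* and the highest $\lfloor R^2/4\rfloor$ *exits*. Every path from an entry to an exit has

$$\ell<L,\qquad G\ge c_1\sqrt R.\tag{14}$$

The first bound is the triangle inequality. For the second, $G$ is a difference of values at the endpoints. If the bound failed, all pairs of middle terminals would be bad, and these are more than a fifth of the pairs in the block.

**Step 2: linking the blocks.** For each ordered pair of kept blocks, possibly equal, take the cheapest jump from an exit of the first to the joint of an entry of the second. There are $\asymp L^4$ candidates, all between central vertices. The resulting values of $r_e$ are independent and dominated by exponential variables of mean $O(n/L^4)$.

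An assignment problem of any size with independent mean-one exponential costs has expected optimum below $\pi^2/6$ [9, 11]. So, with probability as close to one as required, some permutation of the blocks has jumps with $\sum r_e\lesssim n/L^4$.

In each block, join the incoming jump to the outgoing jump by the tree path. Send flow $1/(4L)$ along all these paths and jumps, and call the resulting circulation $\Delta$. By (14), each tree edge used has $x_e>1/L$, and it is used at most twice. Hence $X=X^\star+\Delta/M$ lies in $\Omega$, and $n\,\mathrm{Gap}(X)\lesssim L^{-5}$.

**Step 3: the entropy gain.** The inequality $(x+z)\log(1+z/x)\le z+z^2/x$ gives

$$M\,\mathrm{Ent}(X)\ge-\sum_{e\in B}\Delta_e\log x_e-\sum_{e\in B}\frac{\Delta_e^2}{x_e}.$$

Here we dropped the nonnegative terms $\Delta_e(1-\log\Delta_e)$ of the jumps.

Each tree path used is a path from (14) without its first stub. It contributes at least $(c_1\sqrt R-\log L)/(4L)\gtrsim L^{-1/2}$ to the first term. Since $1/x_e\le L^{1/4}x_e^{-3/4}$ on it, it contributes $O(L^{-7/4}\ell)=O(L^{-3/4})$ to the subtracted sum. There are $\asymp n/L^2$ paths, so $\mathrm{Ent}(X)\gtrsim L^{-5/2}$. ∎

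### B.9 Proof of Theorem 5.3

We apply Lemmas 5.1 and 5.2 a bounded number of times, each with failure probability a small multiple of $\gamma$. Every scale used is $L\asymp T^{-2/5}$, which is admissible for $n^{-1/3}\le T\le c$. Write $\mathcal E=n\,\mathrm{Gap}$.

Minimizing $F_\tau$ is equivalent to maximizing $T\,\mathrm{Ent}-\mathcal E$. By Lemma 5.2, with $L^{-5/2}$ a small multiple of $T$, the maximum is at least $2c_2T^2$ for a constant $c_2>0$. If $c\le c_2$, every $X$ in the theorem satisfies $T\,\mathrm{Ent}(X)-\mathcal E(X)\ge c_2T^2$. In particular,

$$\mathrm{Ent}(X)\ge c_2T,\qquad \mathcal E(X)\le T\,\mathrm{Ent}(X).\tag{15}$$

**The objective gap.** In (6), take $s=cL^{-1/2}$, so that the coefficient of $\mathrm{Err}$ vanishes. With $t=L^{-5/2}$, this gives

$$\mathrm{Ent}(X)\le A_2\big(\mathcal E(X)/t+t\big)$$

for a constant $A_2$. Taking $t=2A_2T$ and using (15) yields $\mathcal E(X)\le4A_2^2T^2$. Taking $t=c_2T/(2A_2)$ yields $\mathcal E(X)\ge t^2$. Thus $\mathcal E(X)\asymp T^2$.

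**The plan error.** Take $L=T^{-2/5}$. The right side of (6) is now $O(L^{-3})$. The choice $s=0$ gives $\mathrm{Err}(X)\lesssim L^{-2}$.

Next take $s=A_3L^{-1/2}$, which is admissible for small $T$. By (6) and (15),

$$\frac{A_3^2}{cL}\,\mathrm{Err}(X)\ge\big(A_3c_2-O(1)\big)L^{-3},$$

where the $O(1)$ term does not depend on $A_3$. For large $A_3$, this gives $\mathrm{Err}(X)\gtrsim L^{-2}=T^{4/5}$.

The claim about the iterates follows from Lemma 3.1. ∎

### B.10 Proof of Theorem 5.4

With $s=0$, Lemma 5.1 gives $\mathrm{Err}(X)\lesssim L^3n\,\mathrm{Gap}(X)+L^{-2}$ for all $X\in\Omega$. Take $L$ to be a large multiple of $\delta^{-1/2}$. Then $\mathrm{Err}(X)\ge\delta$ implies $n\,\mathrm{Gap}(X)\gtrsim\delta^{5/2}$.

Conversely, apply Theorem 5.3 with $T$ a large multiple of $\delta^{5/4}$. The minimizer of $F_{T/n}$ has $\mathrm{Err}\ge\delta$ and $n\,\mathrm{Gap}\lesssim\delta^{5/2}$. ∎
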